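# Simultaneous directional inference with rank and permutation tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which independent two-sided $p$-values can be used in closed testing when the conclusions are about signs. The answer is an inequality for the joint law of the $p$-value and the reported sign of a single study. If every study satisfies it, directional closed testing is valid for all local tests. If a study violates it, some monotone symmetric local tests, applied to independent copies of that study, give a false conclusion with probability tending to one. The inequality is weaker than the conditional validity assumed by Heller and Solari, which can fail for Wilcoxon's signed-rank test. We prove it in finite samples for exact linear rank and permutation tests, after rounding up to one the $p$-values from a central zone. We assume independent observations with symmetric unimodal densities in one-sample studies, and likelihood ratio ordered groups in two-sample studies. In the one-sample case only $p$-values above $1/4$ are rounded. So the Holm, Hochberg and Hommel procedures, with ordinary signed-rank or sign-flipping $p$-values, control the directional familywise error rate at every level $\alpha\le 1/4$, even for Cauchy data. The same holds at $\alpha\le 1/16$ for the Wilcoxon–Mann–Whitney test with continuous data and equal group sizes.

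## 1 Introduction

Consider $n$ independent studies or subgroups, with real effects $\theta_1,\dots,\theta_n$. Study $i$ reports a sign $s_i\in\{-1,1\}$ and a two-sided $p$-value $p_i$, which is valid if $\theta_i=0$. After a multiple testing procedure has rejected $\theta_i=0$, one wants to conclude that $\theta_i$ has sign $s_i$. This conclusion is wrong on the event
$$E_i=\{s_i\theta_i\le 0\}.$$
The probability of at least one wrong conclusion is the directional familywise error rate (dFWER).

Heller and Solari (2024) obtain more than dFWER control. Write $n^+(\mathcal I)$ and $n^-(\mathcal I)$ for the numbers of positive and negative effects in $\mathcal I\subseteq[n]=\{1,\dots,n\}$. Their *directional closed testing* (DCT) procedure gives bounds such that
$$\mathbb P\big(n^+(\mathcal I)\ge \ell^+(\mathcal I),\ n^-(\mathcal I)\ge \ell^-(\mathcal I)\ \text{ for all }\mathcal I\big)\ge 1-\alpha. \tag{1}$$
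Their proof uses *conditional validity*: a $p$-value remains valid given that its sign is wrong,
$$\mathbb P(p_i\le x\mid E_i)\le x,\qquad 0\le x\le 1. \tag{2}$$
This holds if the test statistic is continuous and has monotone likelihood ratio.

Small studies are often analysed with rank or permutation tests, precisely in order to avoid a parametric model for the statistic. For such tests (2) can fail, even at $x<0.01$ (Example 5.1). We therefore ask two questions. What does DCT really require of a study? And do rank and permutation tests meet that requirement?

### 1.1 Existing conditions for directional error control

Independence and validity are not enough. Shaffer (1980) showed that the procedure of Holm (1979) can exceed its dFWER level with Cauchy statistics, and gave a sufficient condition for control. Finner (1999) treated a large class of closed testing procedures under total positivity conditions. Guo and Romano (2015) constructed further stepwise procedures, and Westfall et al. (2013) examined the directional error rates of closed tests in applied settings. Condition (2) is a weak form of the uniform validity of Zhao et al. (2019).

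All of these conditions are sufficient ones, and they concern the law of the test statistic. They are easy to check for binomial or normal statistics. The non-null law of a rank statistic is not generally of such a form. We know of no earlier characterization of validity. Nor do we know of a finite-sample proof of dFWER control for Holm's procedure with two-sided Wilcoxon $p$-values.

### 1.2 Overview of our contributions

Our first result replaces (2) by the inequality
$$(1-y)\,\mathbb P(E_i,\ p_i\le x)\le x\,\mathbb P(p_i>y).$$
Requiring it for all $x,y\le\tau$ is necessary and sufficient for (1) to hold for any number of such studies and all local tests that ignore $p$-values above $\tau$. In words, an excess of small $p$-values with the wrong sign is harmless if there are enough large $p$-values with the right sign.

Our second result verifies this inequality for linear rank and permutation statistics, as summarized in Table 1. The main tool is a tail inequality for two weighted sums of random signs with different biases. The closest earlier result is Lemma 1.13 of Keller and Klein (2019), an approximate log-concavity inequality proved by exchanging the final summands of two identically distributed sums. We use the same device, a form of the reflection principle. Our two sums have different laws, so we apply it only after conditioning on where they disagree.

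**Table 1.** Cases in which we prove (1), for independent studies.

| Assumption on the observations | Statistic | $p$-values | Local tests |
|---|---|---|---|
| Symmetric and unimodal | Any signed-score statistic | ordinary | ignore $p>1/4$ |
| Symmetric and unimodal | Any signed-score statistic | rounded | any |
| Likelihood ratio ordered, continuous, equal group sizes | Wilcoxon–Mann–Whitney | ordinary | ignore $p>1/16$ |
| Likelihood ratio ordered | Any sum of monotone scores | rounded | any |

We recall closed testing in § 2. The characterization is in § 3, and rank and permutation tests are treated in § 4. The examples in § 5 show why the restrictions are needed, and § 6 concludes. The propositions are proved in Appendix A.

## 2 Background on closed testing

**Local tests.** For each nonempty $\mathcal I\subseteq[n]$, let $\phi_{\mathcal I}\in\{0,1\}$ be a function of $(p_i)_{i\in\mathcal I}$, and set $\phi_\emptyset=0$. We always assume that $\mathbb P(\phi_{\mathcal I}=1)\le\alpha$ whenever its arguments are independent valid $p$-values.

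The local tests are *$\tau$-truncated* if replacing a $p$-value above $\tau$ by one never changes them. Every local test is $1$-truncated. The Bonferroni and Simes tests are $\tau$-truncated for every $\tau\ge\alpha$. The truncated product of Zaykin et al. (2002) with threshold $\tau$ is $\tau$-truncated.

**Discoveries.** Closed testing (Marcus et al., 1976) uses $\bar\phi_{\mathcal I}=\min\{\phi_{\mathcal J}:\mathcal J\supseteq\mathcal I\}$, and discovers $i$ if $\bar\phi_{\{i\}}=1$. Bonferroni local tests give Holm's procedure. Simes local tests give the procedure of Hommel (1988), whose discoveries include those of Hochberg (1988).

**Directional bounds.** The bound of Goeman and Solari (2011) is
$$\ell(\mathcal I)=\min\{|\mathcal I\setminus\mathcal J|:\mathcal J\subseteq\mathcal I,\ \bar\phi_{\mathcal J}=0\}.$$
DCT reports $\ell^{\pm}(\mathcal I)=\ell(\{i\in\mathcal I:s_i=\pm1\})$. Applied to singletons, (1) gives dFWER control.

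## 3 The exact condition for directional closed testing

We drop the index $i$ when discussing a single study. For $\tau\in(0,1]$, our condition is:

$$(C_\tau)\qquad (1-y)\,\mathbb P(E,\ p\le x)\le x\,\mathbb P(p>y)\quad\text{for all }x,y\in[0,\tau].$$

The ratio $\mathbb P(p>y)/(1-y)$ is the population version of the null proportion estimator of Schweder and Spjøtvoll (1982). So $(C_\tau)$ says that the wrong signs fit inside the part of the distribution of $p$ that looks null.

To make this precise, call an event $W\supseteq E$ a *$\tau$-cover* if
$$\mathbb P(W,\ p\le x)\le x\,\mathbb P(W)\quad\text{for all }x\in[0,\tau].$$
A cover may depend on the unknown distribution and on an auxiliary independent random variable. It is used only in the proofs.

**Proposition 3.1.** *A study satisfies $(C_\tau)$ if and only if it has a $\tau$-cover.*

Conditional validity is the special case $W=E$. Closed testing has to reject every superset of the set of wrong signs before it can make an error. This is why a larger event $W$ serves equally well.

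**Proposition 3.2.** *Let $\alpha\in(0,1)$ and $\tau\in(0,1]$.*

*(a) If the $n$ studies are independent and each satisfies $(C_\tau)$, then DCT satisfies (1) for all $\tau$-truncated local tests.*

*(b) Suppose a study violates $(C_\tau)$. Then there are monotone, symmetric, $\tau$-truncated local tests with the following property. On $n$ independent copies of the study, with probability tending to one as $n\to\infty$, DCT reports a positive lower bound on the number of effects of a sign that none of them has.*

Part (b) concerns the whole class of local tests. A particular procedure may be valid without $(C_\tau)$.

**Remark 3.1.** Suppose the statistic is $\theta$ plus continuous symmetric noise with survival function $\bar F$. For $\theta\neq0$ and $x=y=2\bar F(u)<1$,
$$\mathbb P(E,\ p\le x)=\bar F(|\theta|+u),\qquad \mathbb P(p>y)=\bar F(|\theta|-u)-\bar F(|\theta|+u).$$
If $\bar F$ is regularly varying, the second probability is negligible relative to the first as $|\theta|\to\infty$. So $(C_\tau)$ fails for large $|\theta|$, in line with Shaffer's Cauchy example. Signed-rank tests on Cauchy observations behave differently, as we show next.

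## 4 Rank and permutation tests

### 4.1 The two models

Each study has a statistic $T$, whose null distribution is computed given a quantity $Z$.

**(M1) One sample, or paired differences.** The observations $X_1,\dots,X_m$ are independent. Each has a density that is symmetric and unimodal about $\theta$, and these densities may differ. Let $Z=(|X_1|,\dots,|X_m|)$, and let
$$T=\sum_{j=1}^m a_j\operatorname{sign}(X_j),$$
where the scores $a_j\ge0$ are arbitrary functions of $Z$. Ranks give Wilcoxon's signed-rank test. The choice $a_j=|X_j|$ gives the sign-flipping test of the mean, or equivalently of the $t$ statistic. Let $T'$ be the same sum with independent fair signs. Put $\mu=0$, and let $\kappa$ be the sum of the two largest scores ($\kappa=a_1$ if $m=1$).

**(M2) Two samples.** There are $m$ treated observations with density $g_1$ and $N-m$ controls with density $g_0$, all independent. The densities are with respect to any common measure on the line. If $\theta\le0$, then
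$$g_1(v)g_0(u)\le g_1(u)g_0(v)\quad\text{for all }u<v, \tag{3}$$
and if $\theta\ge0$ the reverse inequality holds. Examples are shifts of a log-concave density, continuous proportional hazards models, and binary responses.

Let $Z=(z_1\le\dots\le z_N)$ be the ordered pooled sample. Let $A\subseteq[N]$ be the positions of the treated observations, with ties ordered at random, and let
$$T=\sum_{j\in A}a_j,$$
where the scores $a_1\le\dots\le a_N$ are functions of $Z$. Ranks give the Wilcoxon–Mann–Whitney (WMW) test, and $a_j=z_j$ gives the permutation test of the difference in means. Let $T'$ be the same sum over a uniformly random $m$-subset. Let $\mu$ be the midpoint of the set of medians of $T'$ given $Z$, and put $\kappa=a_N-a_1$.

In either model, if these definitions give $\kappa=0$, then $T=\mu$ and we reset $\kappa=1$. Write $D=T-\mu$. The reported sign is $s=1$ if $D>0$, and $s=-1$ otherwise. The ordinary exact $p$-value is
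$$p=\min\{1,\ 2\mathbb P'(T'\ge T),\ 2\mathbb P'(T'\le T)\},$$
where $\mathbb P'$ holds the data fixed. The *rounded* $p$-value is
$$p^*=\begin{cases}p&\text{if }|D|\ge\kappa,\\ 1&\text{if }|D|<\kappa.\end{cases}$$
For the signed-rank test $\kappa=2m-1$, which is less than $\sqrt{12/m}$ null standard deviations.

### 4.2 A tail inequality for biased signs

If $\theta\le0$ in (M1), then given $Z$ the signs are independent and biased downwards, by unknown and unequal amounts. It follows at once that $T$ is stochastically smaller than $T'$. We need this comparison to survive conditioning on $T$ not being very negative.

**Proposition 4.1.** *Let $T=\sum_j a_j\varepsilon_j$ and $T'=\sum_j a_j\varepsilon_j'$, with fixed $a_1\ge\dots\ge a_m\ge0$ and $a_1>0$. Let all signs be independent, with $\pi_j=\mathbb P(\varepsilon_j=1)\le\pi_j'=\mathbb P(\varepsilon_j'=1)$.*

*(a) Let $h>0$ satisfy $a_j\le h$ whenever $\pi_j>0$. Then, for all $b\le t$,*
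$$\mathbb P(T\ge t)\,\mathbb P(T'\ge b)\le\mathbb P(T>b-2h)\,\mathbb P(T'\ge t). \tag{4}$$

*(b) Let all $\pi_j'=1/2$, and put $\kappa=a_1+a_2$, with $a_2=0$ if $m=1$. Then, for all $t\ge\kappa$,*
$$\mathbb P(T\ge t)\le\mathbb P(|T'|\ge t)\,\mathbb P(T>-\kappa). \tag{5}$$

Inequality (4) is uniform validity of the one-sided test, up to a continuity correction in the conditioning event. Part (b) reduces the correction from $2a_1$ to $a_1+a_2$. This matters when one score dominates the others, since $|T'|$ may never reach $2a_1$, whereas it reaches $a_1+a_2$ with probability at least $1/4$.

A random pairing gives the analogue of (4) for two samples. In both models we obtain an explicit cover.

**Proposition 4.2.** *Assume (M1) or (M2). If $\theta\le0$, then*
$$\mathbb P(D>-\kappa,\ p^*\le x)\le x\,\mathbb P(D>-\kappa),\qquad 0\le x\le1.$$
*If $\theta\ge0$, the same holds with the event $\{D<\kappa\}$. In particular, $(p^*,s)$ satisfies $(C_1)$.*

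### 4.3 The procedure and its guarantees

**Procedure 4.1** (Directional closed testing with rank or permutation tests)

- *Step 1.* In each study, compute $D_i$, the sign $s_i$, and the exact two-sided $p$-value $p_i$.
- *Step 2.* Replace $p_i$ by one if $|D_i|<\kappa_i$.
- *Step 3.* Run closed testing at level $\alpha$, and report $\ell^+$ and $\ell^-$.

The local tests are unchanged, so their computational shortcuts remain available. For the WMW test with continuous data, define
$$p_0=\mathbb P(|T'-\mu|\ge N-2),$$
which depends only on the two group sizes.

**Proposition 4.3.** *Let the $n$ studies be independent, each following (M1) or (M2) with its own sample sizes, scores and densities.*

*(a) Procedure 4.1 satisfies (1) for all local tests.*

*(b) With $\tau$-truncated local tests, Step 2 may be omitted in every (M1) study if $\tau\le1/4$.*

*(c) With $\tau$-truncated local tests, Step 2 may be omitted in every WMW study with continuous data and $p_0>\tau$. For equal group sizes, $p_0>1/16$. In general, $p_0\to1$ as both group sizes tend to infinity.*

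*(d) For $\mathcal K\subseteq[n]$, test the orthant hypothesis $\{i:\theta_i>0\}=\mathcal K$ by applying the local test to the rounded $p$-values with indices in*
$$\{i\notin\mathcal K:D_i>-\kappa_i\}\cup\{i\in\mathcal K:D_i<\kappa_i\}.$$
*This test has level $\alpha$.*

Taking $\tau=\alpha$ in (b) and (c) shows that the Holm, Hochberg and Hommel procedures need no modification. They control the dFWER for $\alpha\le1/4$ under (M1), and for $\alpha\le1/16$ with balanced WMW tests on continuous data under (M2). The Simes bounds on $n^+(\mathcal I)$ and $n^-(\mathcal I)$ are valid in the same cases.

Part (d) provides the orthant tests needed by the partitioning method of Heller and Solari (2024), which bounds the numbers of positive and non-positive effects. They differ from the adaptive local tests of that paper only in that the studies with $|D_i|<\kappa_i$ enter every test, with $p$-value one.

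## 5 Examples

The first two examples share a construction within (M1). Take $\theta=-1$. Let $k$ observations be uniform on $(-2,0)$, and let the others be uniform on $(-1-L,-1+L)$. As $L\to\infty$, the $k$ lowest absolute ranks carry negative signs, and the remaining signs become independent and fair. We compute in this limit. Since $T$ takes finitely many values, strict inequalities persist for large finite $L$.

**Example 5.1** (Conditional validity fails for the signed-rank test). Let $m=9$ and $k=1$. Then $T=S-1$, where $S=\sum_{j=2}^9j\xi_j$ with fair signs $\xi_j$. The sum $S$ is even, and it can be zero because $5+8+9=22$. Hence $\mathbb P(E)=\mathbb P(S>0)<1/2$. The value $T=43$ has probability $1/256$ and gives $p=p^*=1/128$. So
$$\mathbb P(p^*\le1/128\mid E)>1/128.$$
Thus (2) fails for both $p$ and $p^*$, although $p^*$ satisfies $(C_1)$. Randomizing to remove the discreteness would only lower $p$.

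**Example 5.2** (The constant $1/4$ cannot be raised above $1/2$). Let $m=k+2$ with $k\ge2$. Give score $1$ to the $k$ lowest ranks and score $k$ to the other two. Then $T\in\{k,-k,-3k\}$ and $\mathbb P(E)=1/4$. Also $\mathbb P(|T'|\ge k)=1/2+2^{-k}$, so $p$ never exceeds this value. Taking $x=y=1/2+2^{-k}$ violates $(C_\tau)$ for any given $\tau>1/2$, once $k$ is large. By Proposition 3.2(b), some rounding is necessary if all local tests are allowed.

**Example 5.3** (Unimodality cannot be dropped from (M1)). Let the $X_j$ be uniform on $(-2-1/m,-2)\cup(0,1/m)$, which is symmetric about $-1$. Take $a_j=|X_j|$, and let $K\sim\mathrm{Bin}(m,1/2)$ count the negative observations.

If $K=0$, the sign is wrong and $p=2^{1-m}$. If $K\ge1$, the sign is right, and $|T'|\ge|T|$ exactly when the $K$ large scores receive equal signs, so $p=2^{1-K}$. For $x=2^{1-m}$ we get $\mathbb P(E,\ p\le x)/x=1/2$, whereas $\mathbb P(p>y)\to0$ for every fixed $y>0$. Hence, for any $\tau$, condition $(C_\tau)$ fails when $m$ is large.

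**Example 5.4** (Rounding cannot always be omitted in (M2)). Let $N=100$ and $m=2$. Take $a_1=-1$, $a_{100}=10$, and all other scores zero. The controls are uniform on $(0,1)$. Each treated observation has this law with probability $\delta$, and is otherwise uniform on $(-1,0)$. Then (3) holds and the effect is negative.

Except with probability $\delta^2$, the smallest observation is treated, so $T\in\{-1,9\}$ and $p\le0.04$. The value $T=9$ gives the wrong sign and has probability at least $2\delta(1-\delta)/99$. Take $n=\lceil\delta^{-3/2}\rceil$ independent copies, and let $\delta\to0$. With probability tending to one, all $p$-values are at most $0.04$ and some sign is wrong. So the dFWER of Hochberg's procedure at level $0.05$ tends to one.

## 6 Concluding remarks

Conditioning on a wrong sign is a natural way to prove directional error control, but it asks for more than closed testing needs. It suffices to condition on any event that contains the wrong signs and makes the $p$-value valid. For linear rank and permutation statistics, such an event is obtained by moving the boundary by the largest one or two contributions to the statistic.

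Several questions remain open. The largest constant that can replace $1/4$ in Proposition 4.3(b), with (1) still valid, lies in $[1/4,1/2]$, and we have not determined it. We do not know whether Fisher's combining function needs the rounding step with Wilcoxon tests. Example 5.3 concerns the sign-flipping test of the mean, and does not settle whether symmetry alone suffices for the signed-rank test. Finally, our results use exact null distributions and independent studies. They do not cover normal approximations or shared control groups.

## A Proofs

### A.1 Proof of Proposition 3.1

If $W$ is a $\tau$-cover, then for $x,y\le\tau$ we have $\mathbb P(E,\ p\le x)\le x\mathbb P(W)$ and $\mathbb P(p>y)\ge(1-y)\mathbb P(W)$. Together these give $(C_\tau)$.

Conversely, assume $(C_\tau)$ and put
$$\lambda=\inf\left\{\frac{\mathbb P(p>y)}{1-y}:0\le y\le\tau,\ y<1\right\}\le1.$$
Then $\mathbb P(E,\ p\le x)\le\lambda x$ for $x\le\tau$. If $\mathbb P(E)\ge\lambda$, the event $E$ is itself a cover.

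Otherwise, let $V$ be an independent uniform variable, and choose $c,\gamma\in[0,1]$ so that
$$W=E\cup\{p>c\}\cup\{p=c,\ V\le\gamma\}$$
has probability $\lambda$. Let $x\le\tau$. If $x<c$, then $\mathbb P(W,\ p\le x)=\mathbb P(E,\ p\le x)\le\lambda x$. If $x\ge c$, then $W\supseteq\{p>x\}$, so
$$\mathbb P(W,\ p\le x)=\lambda-\mathbb P(p>x)\le\lambda-\lambda(1-x)=\lambda x.\qquad\square$$

### A.2 Proof of Proposition 3.2

Let $\mathcal T=\{i:E_i\text{ occurs}\}$.

(a) Take covers $W_i$ with independent auxiliary variables, and let $\mathcal W=\{i:W_i\text{ occurs}\}\supseteq\mathcal T$. Given $\mathcal W=\mathcal J$, the $p_i$ with $i\in\mathcal J$ are independent, and each has its conditional law given $W_i$. After values above $\tau$ are replaced by one, they are valid $p$-values. This replacement does not change $\phi_{\mathcal J}$. Hence $\mathbb P(\phi_{\mathcal W}=1)\le\alpha$.

If $\phi_{\mathcal W}=0$, then $\bar\phi_{\mathcal I\cap\mathcal T}=0$ for every $\mathcal I$, and so $\ell(\mathcal I)\le|\mathcal I\setminus\mathcal T|$. Outside $\mathcal T$ all reported signs are correct. Applying this bound to the sets $\{i\in\mathcal I:s_i=\pm1\}$ proves (1).

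(b) If $\theta=0$, the whole sample space is a cover. So $\theta\ne0$, and by symmetry we may take $\theta<0$. There are $x,y\le\tau$ with $(1-y)u>xv$, where $u=\mathbb P(E,\ p\le x)$ and $v=\mathbb P(p>y)$. Necessarily $y<1$. If $x=0$ we can increase it slightly, so assume $x>0$. Choose $\lambda$ with
$$v/(1-y)<\lambda<u/x.$$

Put $c=\sqrt{\log(2/\alpha)/2}$. For $|\mathcal I|=k\ge1$, let $\phi_{\mathcal I}=1$ if and only if
$$|\{i\in\mathcal I:p_i\le x\}|-kx\ge c\sqrt k\quad\text{or}\quad|\{i\in\mathcal I:p_i\le y\}|-ky\ge c\sqrt k.$$
These tests are monotone, symmetric and $\tau$-truncated. By Hoeffding's inequality, their level is at most $2e^{-2c^2}=\alpha$.

For $n$ copies, let $U_n=|\{i\in\mathcal T:p_i\le x\}|$ and $V_n=|\{i\in[n]:p_i>y\}|$. By the law of large numbers, with probability tending to one,
$$U_n-\lambda xn\ge c\sqrt n\qquad\text{and}\qquad\lambda(1-y)n-V_n\ge c\sqrt n.$$
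On this event $\mathcal T\neq\emptyset$. Take any $\mathcal I\supseteq\mathcal T$, of size $k$. If $k\le\lambda n$, the first statistic of the local test is at least $U_n-\lambda xn$. If $k>\lambda n$, the second is at least $k(1-y)-V_n\ge\lambda(1-y)n-V_n$. In both cases $\phi_{\mathcal I}=1$.

Thus $\bar\phi_{\mathcal T}=1$. Since $\mathcal T=\{i:s_i=1\}$, we get $\ell^+([n])=\ell(\mathcal T)\ge1$, although $n^+([n])=0$. $\square$

### A.3 A reflection lemma

**Lemma A.1.** *Let $Y=\sum_jc_j\eta_j$ be a finite sum, with $c_j\ge0$ and independent signs satisfying $\mathbb P(\eta_j=1)\le1/2$. Let $h>0$ satisfy $c_j\le h$ whenever $\mathbb P(\eta_j=1)>0$. Then, for every real $M$ and all $b\le t$,*
$$\mathbb P(M+Y\ge t,\ M-Y\ge b)\le\mathbb P(M+Y>b-2h,\ M-Y\ge t).$$

*Proof.* Put $v=t-M$ and $w=M-b$, so that $v+w\ge0$. The claim is
$$\mathbb P(v\le Y\le w)\le\mathbb P(v\le-Y<w+2h). \tag{6}$$

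Each $\eta_j$ can be generated as a fair sign with probability $2\mathbb P(\eta_j=1)$, and as the constant $-1$ otherwise. Condition on these choices. After relabelling, it suffices to treat
$$Y=-d+\sum_{j=1}^rc_j\xi_j,$$
where $d\ge0$, $0\le c_j\le h$, and the $\xi_j$ are independent fair signs.

Let $Y_k=-d+\sum_{j\le k}c_j\xi_j$, and let $\sigma$ be the first $k\in\{0,\dots,r\}$ with $Y_k>-h$. When $\sigma$ exists, $Y_\sigma\in(-h,0]$, because $Y_0\le0$ and no step exceeds $h$. Reverse all signs after time $\sigma$, and change nothing if $\sigma$ does not exist. This map preserves $\sigma$, so it is an involution of $\{-1,1\}^r$. The resulting sum $\tilde Y$ therefore has the same law as $Y$. If $Y\ge0$, then $\sigma$ exists and
$$-\tilde Y=Y-2Y_\sigma\in[Y,\ Y+2h). \tag{7}$$

For $v\ge0$, (7) gives (6) directly. For $v<0$ we have $w\ge|v|$, and (7) gives
$$\mathbb P(|v|<Y\le w)\le\mathbb P(|v|<-Y<w+2h).$$
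Adding $\mathbb P(|Y|\le|v|)$ to both sides gives (6). $\square$

### A.4 Proof of Proposition 4.1

(a) Condition on the set $J=\{j:\varepsilon_j\ne\varepsilon_j'\}$ and on the common signs outside $J$. Then $T=M+Y$ and $T'=M-Y$, where $M$ is fixed and $Y=\sum_{j\in J}a_j\varepsilon_j$. The signs in $J$ are conditionally independent, and $\varepsilon_j=1$ with conditional probability
$$\frac{\pi_j(1-\pi_j')}{\pi_j(1-\pi_j')+(1-\pi_j)\pi_j'}.$$
This is at most $1/2$, and it vanishes if $\pi_j=0$. Apply Lemma A.1 and average over the conditioning:
$$\mathbb P(T\ge t,\ T'\ge b)\le\mathbb P(T>b-2h,\ T'\ge t).$$
Since $T$ and $T'$ are independent, this is (4).

(b) As $t>0$, we have $\mathbb P(|T'|\ge t)=2\mathbb P(T'\ge t)$. If $a_2=0$, both sides of (5) equal $\pi_1$ at $t=a_1$, and both vanish for $t>a_1$. So assume $a_2>0$. Both sides of (5) are affine in $\pi_1$, so it suffices to treat $\pi_1=0$ and $\pi_1=1/2$.

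If $\pi_1=0$, use (4) with $h=a_2$ and $b=0$. Since $\mathbb P(T'\ge0)\ge1/2$ and $2a_2\le\kappa$, this gives (5).

If $\pi_1=1/2$, let $R$ and $R'$ be the two sums without their first terms. For $z\ge a_2$, apply (4) to $R$ and $R'$ with $h=a_2$, once with $b=a_2$ and once with $b=-a_2$:
$$\begin{aligned}
\mathbb P(R\ge z)\,\mathbb P(R'\ge a_2)&\le\mathbb P(R>-a_2)\,\mathbb P(R'\ge z),\\
\mathbb P(R\ge z)\,\mathbb P(R'\ge-a_2)&\le\mathbb P(R>-3a_2)\,\mathbb P(R'\ge z).
\end{aligned}$$
By symmetry, $\mathbb P(R'\ge a_2)+\mathbb P(R'\ge-a_2)\ge1$. Moreover,
$$\mathbb P(R>-a_2)+\mathbb P(R>-3a_2)\le\mathbb P(R>-a_2)+\mathbb P(R>-2a_1-a_2)=2\mathbb P(T>-\kappa).$$
Adding the two inequalities therefore yields
$$\mathbb P(R\ge z)\le2\,\mathbb P(R'\ge z)\,\mathbb P(T>-\kappa).$$
Both $z=t-a_1$ and $z=t+a_1$ are at least $a_2$. Averaging over these two values gives (5). $\square$

### A.5 Proof of Proposition 4.2

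Let $\theta\le0$ and condition on $Z$. If $\kappa$ was reset to one, then $p^*=1$ and there is nothing to prove. Otherwise we first show that
$$\mathbb P(T\ge t)\le2\,\mathbb P(T'\ge t)\,\mathbb P(D>-\kappa)\qquad\text{for }t\ge\mu+\kappa. \tag{8}$$

*Model (M1).* Write the density of $X_j$ as $g_j(|x-\theta|)$, with $g_j$ nonincreasing. Given $Z$, the signs are independent. Given $|X_j|=r$, the signs $+1$ and $-1$ have probabilities proportional to $g_j(|r-\theta|)$ and $g_j(|r+\theta|)$. Since $|r-\theta|\ge|r+\theta|$, we have $\pi_j\le1/2$. After sorting the scores, (8) is Proposition 4.1(b).

*Model (M2).* Given $Z$, the set $A$ has probability proportional to
$$\prod_{j\in A}g_1(z_j)\prod_{j\notin A}g_0(z_j). \tag{9}$$
Let $A'$ be an independent uniform $m$-subset, which defines $T'$. We turn the two subsets into independent signs by the standard device of random pairing. The sets $A\setminus A'$ and $A'\setminus A$ have the same size $k$. Pair their elements by a uniformly random bijection. Condition on $A\cap A'$ and on the resulting collection of unordered pairs.

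The compatible choices of $(A,A')$ assign one member of each pair to $A$ and the other to $A'$. The probability of $A'$, and the probability $1/k!$ of the pairing, are the same for all these choices. By (9), the assignments in different pairs are therefore independent.

For a pair $j<l$, put $\eta=1$ if $l\in A$ and $\eta=-1$ otherwise. These two values have probabilities proportional to $g_1(z_l)g_0(z_j)$ and $g_1(z_j)g_0(z_l)$. So $\mathbb P(\eta=1)\le1/2$, by (3). Also $T=M+Y$ and $T'=M-Y$, where $M$ is fixed and
$$Y=\sum_{\text{pairs }j<l}\tfrac12(a_l-a_j)\,\eta_{jl}.$$
Every weight lies in $[0,\kappa/2]$. Apply Lemma A.1 with $h=\kappa/2$ and $b=\mu$, and average over the intersection and the pairs. Since $T$ and $T'$ are independent given $Z$,
$$\mathbb P(T\ge t)\,\mathbb P(T'\ge\mu)\le\mathbb P(T>\mu-\kappa)\,\mathbb P(T'\ge t).$$
As $\mu$ is a median of $T'$, (8) follows.

*Conclusion.* The claim is trivial for $x=1$, so let $x<1$. On the event $\{D>-\kappa,\ p^*\le x\}$ we have $D\ge\kappa$ and $p\le x$. Since $T>\mu$, we have $2\mathbb P'(T'\le T)\ge1$, and hence $2\mathbb P'(T'\ge T)\le x$.

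Let $t$ be the smallest of the finitely many values of the statistic with $t\ge\mu+\kappa$ and $2\mathbb P(T'\ge t)\le x$. If there is no such value, the event is empty. Otherwise it is contained in $\{T\ge t\}$, and (8) bounds its probability by $x\mathbb P(D>-\kappa)$. Integrating over $Z$ proves the claim for $\theta\le0$.

For $\theta\ge0$, negate the observations. In (M2), also negate the scores and reverse their order.

Finally, $E\subseteq\{D>-\kappa\}$ if $\theta<0$, and $E\subseteq\{D<\kappa\}$ if $\theta>0$, so these events are covers. If $\theta=0$, then $p^*\ge p$ is valid and the whole sample space is a cover. Proposition 3.1 gives $(C_1)$. $\square$

### A.6 Proof of Proposition 4.3

Part (a) follows from Propositions 3.2(a) and 4.2. For (b) and (c), it suffices to show that $|D|<\kappa$ implies $p>\tau$, since Step 2 then changes no local test.

(b) If all scores vanish, then $p=1$. If $m=1$ and $a_1>0$, then $|T|=\kappa$. In the remaining cases, condition on $Z$ and sort the scores in decreasing order. Then
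$$\mathbb P'(|T'|\ge\kappa)\ge2\,\mathbb P'\Big(\varepsilon_1'=\varepsilon_2'=1,\ \sum_{j\ge3}a_j\varepsilon_j'\ge0\Big)\ge\frac14.$$
The observed value of $T$ has positive null probability. So $|T|<\kappa$ implies
$$p=\mathbb P'(|T'|\ge|T|)\ge\mathbb P'(|T'|\ge\kappa)+\mathbb P'(T'=T)>1/4.$$

(c) Here $a_j=j$ and $\kappa=N-1$, and $T'$ is symmetric about $\mu=m(N+1)/2$. Any two possible values of $|T'-\mu|$ differ by an integer. So if $|D|<N-1$, every possible value that is at least $N-2$ is also at least $|D|$. Hence $p\ge p_0$.

Let $N=2m$. For $m=1$, $p_0=1$. For $m\ge2$, consider the $\binom{N-4}{m-2}$ subsets that contain the ranks $N-1$ and $N$ but neither $1$ nor $2$. The two top ranks contribute $N-2$ to $T'-\mu$. The contribution of the remaining $m-2$ ranks is symmetric about zero over these subsets. So at least half of them have $T'-\mu\ge N-2$. Counting their mirror images as well,
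$$p_0\ge\binom{2m-4}{m-2}\Big/\binom{2m}{m}=\frac{m(m-1)}{4(2m-1)(2m-3)}>\frac1{16}.$$

In general, $T'$ has variance $m(N-m)(N+1)/12$, and is asymptotically normal as both group sizes grow (Mann and Whitney, 1947). The ratio of $(N-2)^2$ to this variance is at most $12\{1/m+1/(N-m)\}$, which tends to zero. Hence $p_0\to1$.

(d) Let $\mathcal K=\{i:\theta_i>0\}$. Study $i$ enters the test of this orthant exactly on the event given for it by Proposition 4.2, taking $\{D_i>-\kappa_i\}$ when $\theta_i=0$. Given the set of studies that enter, their rounded $p$-values are independent and valid. So the local test rejects with probability at most $\alpha$. $\square$
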